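# Short direct proofs for the approximation of Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** Gürkan and Pang showed that, for closed strategy sets and multi-epiconvergent cost functions, a limit of Nash equilibria of the approximating games is a Nash equilibrium of the limit game. We prove this theorem at full strength from the definitions, by one chain of three inequalities. The proof removes the original appeal to epiconvergence theory. It is, however, the classical argument for limits of minimizers, and we have not found a proof simpler than that argument. We obtain larger savings over two longer proofs in the same paper. For closed convex strategy sets, we prove the theorem on inexact equilibria without convergence of optimal values, and with convexity required only of the limit costs. Under the original monotonicity, boundedness and growth assumptions, we derive the Hölder estimate for the capacity expansion model without Lagrange multipliers.

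**Keywords** Nash equilibria · Epiconvergence · Nikaido–Isoda function · Variational inequalities · Sample average approximation

## 1 Introduction

A basic fact of variational analysis is that limits of minimizers of epiconvergent functions minimize the limit function; see the monograph of Attouch [1] and the account in [5, Sect. 2.5]. The corresponding question for games arises whenever the players' costs are sampled, penalized or smoothed. Its additional feature is that each player's problem changes with the rivals' strategies as well as with the approximation.

Convergence theorems for Nash equilibria were given by Cavazzuti and Pacchiarotti [3] and by Morgan and Raucci [12]. Gürkan and Pang [8] formulated the condition of multi-epiconvergence. Their main result, Theorem 1 of [8], says that this condition carries equilibria to the limit. As they report, Escobar [7] independently obtained a result that agrees with theirs for continuous games. Related work includes the lopsided convergence of Jofré and Wets [11], the variational convergence of discontinuous games in [2], the generalized Γ-convergence of [9], and the recent approach through Berge's maximum theorem in [6].

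The proof in [8] first associates with each player a sequence of functions of that player's own variable. It then observes that this sequence epiconverges and quotes the theorem on limits of minimizers. The version for inexact equilibria, Theorem 5 of [8], uses more: properties of a regularized value function, epiconvergence of sums, and convergence of optimal values.

Our aim was a proof of the main theorem simpler than every known one, and we fall short of that aim. Section 2 gives a complete proof with no auxiliary functions and no quoted results. But it is the classical argument for minimizers written out for one player, so it matches the simplest argument we know without improving on it.

The remaining sections shorten two proofs of [8] that leave more room for simplification. Section 3 proves Theorem 5 of [8] by testing one unilateral deviation, and drops its convexity assumption on the approximating costs. Section 4 derives Proposition 5 of [8], under its original assumptions, from a single inequality, and applies it to sampled games. The comparisons in these two sections are with [8]. Their ingredients are known and are credited where they are used.

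## 2 Limits of Nash equilibria: the direct approach

We follow the notation of [8]. Player $\nu\in\{1,\dots,N\}$ chooses $x^\nu$ in a set $X^\nu\subseteq\mathbb R^{n_\nu}$. We put $X\equiv\prod_\nu X^\nu$ and write $x=(x^\nu,x^{-\nu})$, where $x^{-\nu}\in X^{-\nu}\equiv\prod_{\nu'\ne\nu}X^{\nu'}$. All norms are Euclidean unless marked otherwise. Given costs $\theta_\nu:X\to\mathbb R$, a tuple $x\in X$ is a *Nash equilibrium* of $(\theta_\nu,X^\nu)_{\nu=1}^N$ if

$$
\theta_\nu(x)\le\theta_\nu(y^\nu,x^{-\nu})\qquad\text{for all }\nu\text{ and all }y^\nu\in X^\nu .
$$

**Definition** [8] The functions $\theta_{\nu,k}:X\to\mathbb R$ *multi-epiconverge* to $\{\theta_\nu\}_{\nu=1}^N$ on $X$ if the following hold for each $\nu$.

(Ma) Whenever $y^\nu\in X^\nu$ and $x^{-\nu,k}\to x^{-\nu}$ in $X^{-\nu}$, there are points $y^{\nu,k}\to y^\nu$ in $X^\nu$ with

$$
\limsup_{k\to\infty}\theta_{\nu,k}(y^{\nu,k},x^{-\nu,k})\le\theta_\nu(y^\nu,x^{-\nu}).
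$$

(Mb) Whenever $x^k\to x$ in $X$,

$$
\liminf_{k\to\infty}\theta_{\nu,k}(x^k)\ge\theta_\nu(x).
$$

The next statement is Theorem 1 of [8]. It assumes no convexity, continuity or boundedness.

**Theorem 1** *Let each $X^\nu$ be closed, and let the functions $\theta_{\nu,k}$ multi-epiconverge to $\{\theta_\nu\}_{\nu=1}^N$ on $X$. If $x^k$ is a Nash equilibrium of $(\theta_{\nu,k},X^\nu)_{\nu=1}^N$ for every $k$ and $x^k\to x^\infty$, then $x^\infty$ is a Nash equilibrium of $(\theta_\nu,X^\nu)_{\nu=1}^N$.*

*Proof* Closedness gives $x^\infty\in X$. Fix $\nu$ and $y^\nu\in X^\nu$, and let $y^{\nu,k}$ be given by (Ma) for the sequence $\{x^{-\nu,k}\}$. By (Mb), the equilibrium property of $x^k$, and (Ma), in that order,

$$
\theta_\nu(x^\infty)\le\liminf_{k\to\infty}\theta_{\nu,k}(x^k)\le\limsup_{k\to\infty}\theta_{\nu,k}(y^{\nu,k},x^{-\nu,k})\le\theta_\nu(y^\nu,x^{-\nu,\infty}).\qquad\square
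$$

Each inequality uses one hypothesis once. The following example shows that none of these three hypotheses can be omitted, which explains why so little room for simplification remains.

*Example 1* Take $N=1$, $X=[0,1]$, $\theta_1(t)=-t$, and $x^k=0$ for all $k$. The limit $0$ is not an equilibrium.

- If $\theta_{1,k}\equiv-1$, every hypothesis holds except (Mb).
- If $\theta_{1,k}=\theta_1$, every hypothesis holds except the equilibrium property of $x^k$.
- If $\theta_{1,k}\equiv0$, every hypothesis holds except (Ma). □

## 3 Inexact equilibria: the optimization approach

For $c\ge0$, the regularized Nikaido–Isoda value function of the $k$th game is

$$
\chi_{c,k}(x)\equiv\sup_{y\in X}\sum_{\nu=1}^N\Big[\theta_{\nu,k}(x)-\theta_{\nu,k}(y^\nu,x^{-\nu})-\frac c2\|y^\nu-x^\nu\|^2\Big].\tag{1}
$$

Theorem 5 of [8] treats sequences along which this quantity tends to zero. It assumes that all costs, approximating and limiting, are convex in the player's own variable. The next result contains that theorem.

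**Theorem 2** *Let each $X^\nu$ be closed and convex, and let the functions $\theta_{\nu,k}$ multi-epiconverge to $\{\theta_\nu\}_{\nu=1}^N$ on $X$. Fix $c\ge0$. Suppose that $x^k\in X$, $x^k\to x^\infty$, and $\chi_{c,k}(x^k)\le\varepsilon_k$ with $\varepsilon_k\to0$. If each $\theta_\nu(\cdot,x^{-\nu,\infty})$ is convex on $X^\nu$, then $x^\infty$ is a Nash equilibrium of $(\theta_\nu,X^\nu)_{\nu=1}^N$.*

*Proof* Again $x^\infty\in X$. Fix $\nu$, $z\in X^\nu$ and $t\in(0,1]$. Put $y^\nu\equiv(1-t)x^{\nu,\infty}+tz\in X^\nu$, and let $y^{\nu,k}\to y^\nu$ be given by (Ma) for $\{x^{-\nu,k}\}$. In (1), take $x=x^k$ and $y=(y^{\nu,k},x^{-\nu,k})$. All summands but the $\nu$th vanish, so

$$
\theta_{\nu,k}(x^k)\le\theta_{\nu,k}(y^{\nu,k},x^{-\nu,k})+\frac c2\|y^{\nu,k}-x^{\nu,k}\|^2+\varepsilon_k .
$$

Apply (Mb) on the left and (Ma) on the right, and then use convexity:

$$
\begin{aligned}
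\theta_\nu(x^\infty)&\le\theta_\nu(y^\nu,x^{-\nu,\infty})+\frac{ct^2}2\|z-x^{\nu,\infty}\|^2\\
&\le(1-t)\,\theta_\nu(x^\infty)+t\,\theta_\nu(z,x^{-\nu,\infty})+\frac{ct^2}2\|z-x^{\nu,\infty}\|^2 .
\end{aligned}
$$

Subtract $(1-t)\theta_\nu(x^\infty)$, divide by $t$, and let $t\downarrow0$. This gives $\theta_\nu(x^\infty)\le\theta_\nu(z,x^{-\nu,\infty})$. □

*Remark 1* Removing the quadratic term by letting $t\downarrow0$ is a standard device, also used in [8, Proposition 3]. The saving lies in the first step. Because (1) is tested at a single point, we need neither attainment of the supremum nor convergence of the players' regularized optimal values. □

*Remark 2* For $c>0$, convexity of the limit costs cannot be dropped. Take $N=1$, $X=[-1,1]$ and $\theta_{1,k}(t)=\theta_1(t)=-ct^2/2$. Then $\chi_{c,k}(0)=0$, although $0$ does not minimize $\theta_1$. □

## 4 Capacity expansion with sampled uncertainty

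We recall the features of the model in [8, Sect. 5] that the proofs use. The firms first choose capacities $x\in X$, where each $X^\nu$ is closed and convex. An outcome $\omega$ is then drawn from a probability space $\Omega$, and the firms choose their productions in the polyhedron

$$
\Xi(x,\omega)\equiv\{q:Wq\le h(\omega)-B(\omega)x\}.
$$

Here the firms' constraints have been stacked, and the matrix $W$ is constant. Let $\pi_\nu(q,\omega)$ be the profit of firm $\nu$, and put $\Pi\equiv-(\nabla_{q^\nu}\pi_\nu)_{\nu=1}^N$. As in [8], we assume that for each $(x,\omega)\in X\times\Omega$ the production game has a unique equilibrium $q^*(x,\omega)\in\Xi(x,\omega)$, which satisfies

$$
(p-q^*(x,\omega))^{\mathrm T}\,\Pi(q^*(x,\omega),\omega)\ge0\qquad\forall\,p\in\Xi(x,\omega).\tag{2}
$$

Write $\vartheta_\nu(x,\omega)\equiv\pi_\nu(q^*(x,\omega),\omega)$.

We call a bounded set $\mathcal X\subseteq X$ *regular* if it satisfies conditions (a)–(c) of [8, Proposition 5]. These require a point $\bar x\in\mathcal X$ and positive constants $\rho,\zeta_1,\zeta_2,\beta,\gamma$ and $\xi<2$ such that, for all $x,x'\in\mathcal X$, all $\omega\in\Omega$ and all $\nu$, with $q=q^*(x,\omega)$ and $q'=q^*(x',\omega)$:

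(a) $(q-q')^{\mathrm T}(\Pi(q,\omega)-\Pi(q',\omega))\ge\rho\|q-q'\|^2$;

(b) $M\equiv\sup_{\omega\in\Omega}\|q^*(\bar x,\omega)\|<\infty$;

(c) $\|\Pi(q,\omega)\|\le\zeta_1+\zeta_2\|q\|^\xi$ and $|\pi_\nu(q,\omega)-\pi_\nu(q',\omega)|\le\beta\|q-q'\|^\gamma$.

The argument in [8] selects Karush–Kuhn–Tucker multipliers, bounds them, and makes separate computations for the boundedness and the continuity of $q^*$. We work with (2) instead. We need a classical estimate of Hoffman [10] (see also [14]), whose proof we include. It uses only the fact that a coordinate projection of a polyhedral cone is a polyhedral cone [13, Sect. 19].

**Lemma 1** *For every matrix $W$ there is a constant $H\ge0$ with the following property. If $Wq'\le b'$ and the system $Wp\le b$ is consistent, then this system has a solution $p$ with $\|p-q'\|\le H\|b-b'\|$.*

*Proof* The set

$$
C\equiv\{(r,t):Wd\le r\text{ and }\|d\|_1\le t\text{ for some }d\}
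$$

is a projection of a polyhedral cone. It is therefore described by finitely many inequalities $u_j^{\mathrm T}r\le\alpha_jt$. Since $(0,1)\in C$, every $\alpha_j$ is nonnegative. Choose $H\ge0$ such that $\|u_j\|\le H\alpha_j$ whenever $\alpha_j>0$.

Put $r\equiv b-Wq'$ and $t\equiv H\|b-b'\|$. If $\alpha_j=0$, then $u_j^{\mathrm T}r\le0$, because consistency gives $(r,s)\in C$ for some $s$. If $\alpha_j>0$, then $(b'-Wq',0)\in C$ gives $u_j^{\mathrm T}r\le u_j^{\mathrm T}(b-b')\le\alpha_jt$. Hence $(r,t)\in C$. With a corresponding $d$, the point $p=q'+d$ is as required. □

The next result is Proposition 5 of [8]. The boundedness of $h$, which is assumed there, is not needed.

**Proposition 1** *Suppose that $\sup_\omega\|B(\omega)\|<\infty$ and that $\mathcal X$ is regular. There are constants $L$ and $L'$ such that, for all $x,x'\in\mathcal X$, all $\omega\in\Omega$ and all $\nu$,*

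$$
\|q^*(x,\omega)-q^*(x',\omega)\|\le L\|x-x'\|^{1/2},\qquad
|\vartheta_\nu(x,\omega)-\vartheta_\nu(x',\omega)|\le L'\|x-x'\|^{\gamma/2}.\tag{3}
$$

*Proof* Put $\kappa\equiv H\sup_\omega\|B(\omega)\|$, $q\equiv q^*(x,\omega)$ and $q'\equiv q^*(x',\omega)$. Lemma 1 gives $p\in\Xi(x,\omega)$ with $\|p-q'\|\le\kappa\|x-x'\|$. By (2),

$$
(q-q')^{\mathrm T}\Pi(q,\omega)\le(p-q')^{\mathrm T}\Pi(q,\omega)\le\kappa\|x-x'\|\,\|\Pi(q,\omega)\|.
$$

Add the same inequality with $x$ and $x'$ exchanged, and use (a) and (c):

$$
\rho\|q-q'\|^2\le\kappa\|x-x'\|\big(2\zeta_1+\zeta_2\|q\|^\xi+\zeta_2\|q'\|^\xi\big).\tag{4}
$$

First take $x'=\bar x$. By (b), the number $s\equiv\|q-q'\|$ satisfies

$$
\rho s^2\le2\kappa\,(\operatorname{diam}\mathcal X)\big(\zeta_1+\zeta_2(s+M)^\xi\big).
$$

Since $\xi<2$, this bounds $s$ independently of $(x,\omega)$, so $q^*$ is bounded on $\mathcal X\times\Omega$. The last factor in (4) is therefore uniformly bounded for arbitrary $x,x'\in\mathcal X$, which gives the first estimate in (3). The second follows from (c), with $L'=\beta L^\gamma$. □

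We now turn to sampling. Let $\omega^1,\omega^2,\dots$ be independent draws of $\omega$, and let the capacity costs $\eta_\nu$ be continuous. The true and sampled first-stage costs are

$$
\theta_\nu(x)\equiv\eta_\nu(x^\nu)-\mathbb E\,\vartheta_\nu(x,\omega),\qquad
\theta_{\nu,\ell}(x)\equiv\eta_\nu(x^\nu)-\frac1\ell\sum_{i=1}^\ell\vartheta_\nu(x,\omega^i).
$$

Each $\vartheta_\nu(x,\cdot)$ is assumed integrable, as is necessary for $\theta_\nu$ to be real valued.

**Corollary 1** *In this setting, suppose that $\sup_\omega\|B(\omega)\|<\infty$.*

(I) *If $\mathcal X$ is regular, then almost surely $\theta_{\nu,\ell}\to\theta_\nu$ uniformly on $\mathcal X$ for every $\nu$.*

(II) *Suppose that every bounded subset of $X$ lies in a regular set, and let $\widehat x^\ell$ be a Nash equilibrium of $(\theta_{\nu,\ell},X^\nu)_{\nu=1}^N$ for each $\ell$. Then, almost surely, every accumulation point of $\{\widehat x^\ell\}$ is a Nash equilibrium of $(\theta_\nu,X^\nu)_{\nu=1}^N$.*

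*Proof* For each positive integer $m$, choose a finite $(1/m)$-net in the bounded set $\mathcal X$. By the strong law of large numbers, almost surely $\theta_{\nu,\ell}\to\theta_\nu$ at all the countably many points of these nets. On that event, (3) gives

$$
\limsup_{\ell\to\infty}\,\sup_{x\in\mathcal X}|\theta_{\nu,\ell}(x)-\theta_\nu(x)|\le2L'm^{-\gamma/2}\qquad\text{for all }m,
$$

which proves (I).

For (II), apply (I) to regular sets containing $\{x\in X:\|x\|\le m\}$, for $m=1,2,\dots$. Almost surely, the convergence is then uniform on every bounded subset of $X$. By (3), each $\theta_\nu$ is continuous on $X$. Every subsequence of the sampled costs therefore satisfies (Mb), and satisfies (Ma) with $y^{\nu,k}=y^\nu$. Now apply Theorem 1 along any convergent subsequence of $\{\widehat x^\ell\}$. □

*Remark 3* Comparing two solutions through nearby feasible points is a familiar way to obtain the Hölder exponent $1/2$; see [15] for a general local Hölder theorem. The net argument is the usual proof of a uniform law of large numbers. For a broader study of sampled two-stage equilibrium problems, see [4]. □

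*Remark 4* Together with (3), part (I) implies Theorem 6(I) of [8]. Part (II) assumes more than Theorem 6(II) of [8] as printed, which asks only that the sampled equilibria lie in one regular set. Our proof also uses (3) at accumulation points and at unilateral deviations, and these need not lie in that set. We do not claim the printed version. □
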